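# Beyond 1/k: Learning Efficient Equilibria in Subadditive Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning an equilibrium of a Fisher market with $n$ players and $k$ indivisible goods from the values of randomly sampled bundles. For budget-normalised additive and submodular valuations, Viswanathan, Lev, Patel and Zick learn an $\varepsilon$-PAC equilibrium with efficiency $1/k$ under every distribution, which is optimal for deterministic algorithms. We show that randomization removes the dependence on $k$, even for subadditive valuations. A polynomial-time algorithm attains expected efficiency $\max\{1/k,\sqrt\varepsilon/(9n)\}$, so the optimal efficiency for fixed $\varepsilon$ is $\Theta(1/\min\{n,k\})$. For generic budgets, polynomially many samples suffice for efficiency $\Omega(1/(n\log^2(1/\varepsilon)))$. Genericity is needed here: for worst-case distinct budgets and fixed $n\ge4$, the optimal efficiency is $\Theta(\max\{1/k,\varepsilon^{1/3}\})$.

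## 1 Introduction

How much welfare must a market give up when its equilibrium is learned from data? Suppose that a seller sees bundles drawn from an unknown distribution, together with each player's value for them. She must choose prices and an allocation so that a fresh bundle is unlikely to be both affordable and preferable for any player. Such an outcome is a *PAC equilibrium* (Jha & Zick, 2020).

Viswanathan, Lev, Patel and Zick (2021) began the study of the welfare of these outcomes. Their most general distribution-independent theorem concerns submodular players whose best single good is worth their budget. It guarantees a $1/k$ fraction of the best equilibrium welfare. They give a matching impossibility result for additive players, and leave larger classes such as XOS open.

In that impossibility result, the valuations are chosen after the allocation is known, so it does not apply to a randomized seller. A random allocation alone does not solve the problem, however. A player who receives many goods must get most of them cheaply, and the other players may then demand them. We show that a few goods suffice to remove this demand, after which many others can be given away.

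We prove three results, each valid for all budget-normalised subadditive valuations and all distributions.

- **Efficiency independent of the number of goods.** A polynomial-time algorithm has expected efficiency at least $\max\{1/k,\sqrt\varepsilon/(9n)\}$ (Theorem 4.1). No algorithm can guarantee more than $1/\min\{n,k\}$ (Theorem 4.2).
- **Nearly optimal efficiency for generic budgets.** For budgets outside finitely many hyperplanes, the expected efficiency can be made $\Omega(1/(n\log^2(1/\varepsilon)))$ (Theorem 5.3). Together with the $1/k$ guarantee, this is optimal up to a factor $O(\log^2(1/\varepsilon))$ for all $n$ and $k$.
- **The exact dependence on $\varepsilon$ for arbitrary budgets.** For fixed $n\geq 4$, the optimal expected efficiency is $\Theta(\max\{1/k,\varepsilon^{1/3}\})$ (Theorems 6.2 and 6.3).

The guarantees hold against the optimal welfare over all allocations, which is a stronger benchmark than the best equilibrium. All three algorithms use polynomially many samples. The second runs in quasi-polynomial time for fixed $n$, and the third in polynomial time for fixed $n$.

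#### Paper Structure

Section 3 reduces the problem to satisfying the players' demand for small bundles. We apply the reduction to general subadditive markets (Section 4), markets with generic budgets (Section 5) and markets with few players (Section 6). Each of these sections gives an algorithm and then a limit on what can be achieved.

### 1.1 Related Work

The closest work is that of Viswanathan et al. (2021), whose model we use. We know of no later improvement of their $1/k$ bound. Jha and Zick (2020) obtain PAC equilibria for arbitrary valuations, with perturbed budgets and possibly over-allocated goods, and without a welfare guarantee. Areyan Viqueira, Cousins and Greenwald (2021) learn equilibria from noisy values. Another line of work learns prices from sampled buyers rather than sampled bundles (Hsu et al., 2016; Rubinstein & Singla, 2026).

Section 5 draws on the literature on equilibrium existence. Budish (2011) obtains approximate equilibria by perturbing budgets. Nguyen, Teytelboym and Vardi (2023) use random budgets to clear markets in expectation, and we borrow this device. We round the random demands with Haxell's (1995) matching theorem, whose use in allocation problems goes back to Asadpour, Feige and Saberi (2012). Generic budgets were studied by Babaioff, Nisan and Talgam-Cohen (2019), who show that they do not ensure a market-clearing equilibrium. The step from a dense set of budgets to a generic one also appears, for unit-demand exchange economies, in Manjunath and Tamura (2026).

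## 2 Model and Preliminaries

There are players $N=\{1,\dots,n\}$ with budgets $b_1>\dots>b_n>0$, and a set $G$ of $k$ goods. Each valuation $v_i:2^G\to\mathbb R_{\ge0}$ is monotone, has $v_i(\emptyset)=0$, and is *subadditive*: $v_i(S\cup T)\le v_i(S)+v_i(T)$. This covers unit-demand, additive, gross substitutes, submodular and XOS valuations. As in the $1/k$ theorem of Viswanathan et al., valuations are *budget normalised*:
$$\max_{g\in G}v_i(\{g\})=b_i .$$

An *outcome* $(\mathcal A,p)$ consists of disjoint bundles $A_1,\dots,A_n$ and prices $p\in[0,\infty]^G$ with $p(A_i)\le b_i$, where $p(S)=\sum_{g\in S}p_g$. As in their algorithms, a good may be *burnt*, that is, left unallocated at an infinite price. Any price above $b_1$ has the same effect.

A bundle $S$ *blocks* the outcome if some player $i$ has $p(S)\le b_i$ and $v_i(S)>v_i(A_i)$. An *equilibrium* is an outcome that no bundle blocks. An outcome is an *$\varepsilon$-PAC equilibrium* for a distribution $\mathcal D$ on $2^G$ if
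$$\Pr_{S\sim\mathcal D}[S\text{ blocks }(\mathcal A,p)]<\varepsilon .$$

Let $\varepsilon,\delta\in(0,\frac12]$. An algorithm receives the budgets, $m$ independent samples from $\mathcal D$, and every player's value for every sample. It is an *$(\varepsilon,\delta)$-learner* if, for all valuations and distributions, it outputs an $\varepsilon$-PAC equilibrium with probability at least $1-\delta$.

Write $\mathrm{SW}(\mathcal A)=\sum_iv_i(A_i)$. Let $\mathrm{OPT}$ be the maximum welfare of an allocation and $\mathrm{EQ}$ the maximum welfare of an equilibrium. The *efficiency ratio* is
$$\mathit{ER}(\mathcal A)=\frac{\mathrm{SW}(\mathcal A)}{\mathrm{EQ}}\ge\frac{\mathrm{SW}(\mathcal A)}{\mathrm{OPT}}.$$
Our welfare guarantees hold for every list of samples. The expectation is over the algorithm's own randomness only.

### 2.1 From Samples to Distributions

We use the following theorem of Blumer, Ehrenfeucht, Haussler and Warmuth (1989). For a family of events of VC dimension at most $d\geq 1$, a sample of size $O((d\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon)$ ensures, with probability at least $1-\delta$, that every event of probability at least $\varepsilon$ contains more than an $\varepsilon/2$ fraction of the samples.

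**Lemma 2.1.** *There is $m_0=O\big((k\log(2n)\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon\big)$ such that, given $m\geq m_0$ samples, the following holds with probability at least $1-\delta$. Every outcome blocked by at most an $\varepsilon/2$ fraction of the samples is an $\varepsilon$-PAC equilibrium.*

*Proof.* Fix the valuations and budgets, and associate with each outcome the set of bundles that block it. Consider $d\ge k$ bundles. As $p$ ranges over $\mathbb R^k$, the $nd$ inequalities $p(S)\le b_i$ take at most $(end/k)^k$ patterns of truth values. There are at most $(n+1)^k$ allocations. If the $d$ bundles are shattered, then $2^d\le(en(n+1)d/k)^k$, so $d=O(k\log(2n))$. ∎

## 3 Computing PAC Equilibria

We begin with an outcome that secures the value of one good. The set $F$ below is the one used by Viswanathan et al. in their submodular algorithm.

**Proposition 3.1.** *One can compute in deterministic polynomial time an outcome $O_0$ that no sample blocks and whose welfare is at least $b_1\ge\mathrm{OPT}/k$.*

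*Proof.* Let $F$ be the set of goods that lie in no sample $S$ with $v_1(S)<b_1$. It contains player 1's best good, so $v_1(F)\ge b_1$. Every nonempty sample contained in $F$ is also worth at least $b_1$ to her.

Let $A_1$ be an inclusion-minimal nonempty sample contained in $F$, or $F$ itself if there is none. Price its goods at $b_1/|A_1|$ each and burn all other goods. Only player 1 can afford $A_1$, so a blocking bundle must be a nonempty proper subset of $A_1$. No such set is a sample. Finally, subadditivity gives $\mathrm{OPT}\le kb_1$. ∎

Next we dispose of large samples. Fix an integer $s\ge1$. For $H\subseteq G$, let $\mu(H)$ be the fraction of samples that are contained in $H$ and have more than $s$ goods. The following is a weighted form of a standard hypergraph colouring argument.

**Lemma 3.2.** *For $\theta\in(0,1)$, one can partition $G$ in deterministic polynomial time into at most $3\theta^{-1/(s+1)}$ classes $H$, each with $\mu(H)\le\theta$. If $2^{-s}\le\theta$, two classes suffice.*

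*Proof.* Under a uniformly random split of $H$ into two parts, a set of more than $s$ goods stays within one part with probability at most $2^{-s}$. The method of conditional expectations therefore finds a split with
$$\mu(H')+\mu(H'')\le2^{-s}\mu(H).$$
This proves the second claim.

For the first, start from $G$ and keep splitting any part with $\mu>\theta$. The parts at depth $d$ have total $\mu$ at most $2^{-sd}$, so at most $\min\{2^d,2^{-sd}/\theta\}$ of them are split. Put $R=\theta^{-1/(s+1)}$, and let $P$ be the power of two in $(R/2,R]$. When $2^d\ge2P$, we have $2^{-sd}/\theta=R(R/2^d)^s\le R^2/2^d$. The number of classes is one more than the number of splits, so it is at most
$$1+(2P-1)+R^2/P\le3R,$$
where we used $(2P-R)(P-R)\le0$. ∎

It remains to handle the small samples within a class. For a set of goods $T$, define
$$w_i(T)=\max\{v_i(S): S\subseteq T\text{ is a sample and }|S|\le s\},$$
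with value $0$ if there is no such sample. The function $w_i$ is monotone, is known to the algorithm, and satisfies $w_i\le v_i$.

An *$s$-settlement* of $H$ consists of a set $X\subseteq H$, disjoint bundles $C_1,\dots,C_n\subseteq X$, and prices on $H$ that vanish outside $X$, such that for every player $i$:

1. $p(C_i)\le b_i$;
2. $w_i(T)\le w_i(C_i)$ for every $T\subseteq H$ with $|T|\le s$ and $p(T)\le b_i$.

Its *size* is $|X|$, and the goods of $H\setminus X$ are *free*.

> **Algorithm 1.** The parameters are $s$ and a bound $f$ on settlement size.
>
> 1. Apply Lemma 3.2 with $\theta=\varepsilon/2$, obtaining classes $H_1,\dots,H_r$.
> 2. Find an $s$-settlement of each $H_j$ of size at most $f$. Let $Z_j$ be its set of free goods.
> 3. With probability $f/(n+f)$, output $O_0$.
> 4. Otherwise choose a class $j$ and a player $i$ uniformly and independently. Burn $G\setminus H_j$, use the prices and bundles of the settlement of $H_j$, and add $Z_j$ to player $i$'s bundle.

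**Theorem 3.3.** *Suppose the settlements in step 2 exist. Then every possible output of Algorithm 1 is blocked by at most an $\varepsilon/2$ fraction of the samples, and*
$$\mathbb E[\mathrm{SW}]\ge\frac{\mathrm{OPT}}{r(n+f)}.$$

*Proof.* No sample blocks $O_0$. A sample $S$ that blocks an output of step 4 must lie in $H_j$. If $|S|\le s$ and player $l$ can afford $S$, then
$$v_l(S)\le w_l(S)\le w_l(C_l)\le v_l(A_l).$$
So the blocking samples form at most a $\mu(H_j)\le\varepsilon/2$ fraction.

At most $rf$ goods lie outside $Z_1\cup\dots\cup Z_r$, and no good is worth more than $b_1$ to anyone. By subadditivity, every allocation $\mathcal B$ satisfies
$$\mathrm{SW}(\mathcal B)\le rfb_1+\sum_{i,j}v_i(B_i\cap Z_j).\tag{1}$$
Taking $\mathcal B$ optimal and using monotonicity, we get
$$\mathbb E[\mathrm{SW}]\ge\frac{fb_1}{n+f}+\frac n{n+f}\cdot\frac1{nr}\sum_{i,j}v_i(Z_j)\ge\frac{\mathrm{OPT}}{r(n+f)}.\qquad∎$$

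A larger $s$ gives fewer classes but makes settlements harder to construct. The next three sections take $s=1$, $s\approx\log_2(1/\varepsilon)$ and $s=2$.

## 4 Subadditive Markets

When $s=1$, serial dictatorship provides a settlement.

**Theorem 4.1.** *There is a polynomial-time $(\varepsilon,\delta)$-learner that uses $O((k+\log\frac1\delta)/\varepsilon)$ samples and satisfies*
$$\mathbb E[\mathrm{SW}]\ge\max\Big\{\frac1k,\frac{\sqrt\varepsilon}{9n}\Big\}\,\mathrm{OPT}.$$

*Proof.* If the first term is the larger one, output $O_0$. Otherwise run Algorithm 1 with $s=1$ and $f=n$.

To settle a class, process the players in decreasing order of budget. Player $i$ takes a remaining good $g$ maximizing $w_i(\{g\})$, if any good remains, at price $b_i$. She cannot afford a good taken earlier, so this is a $1$-settlement of size at most $n$. Since $r\le3\sqrt{2/\varepsilon}$, we have $r(n+f)\le9n/\sqrt\varepsilon$, and Theorem 3.3 gives the welfare bound.

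Lemma 2.1 already gives the PAC property, but here fewer samples suffice. A bundle that blocks an output of step 4 is either a subset of $H_j$ with at least two goods or an unsampled singleton. A bundle that blocks $O_0$ is a nonempty proper subset of $A_1$. In both cases the blocking bundles lie in an event of empirical frequency at most $\varepsilon/2$, taken from a fixed family of at most $4^k+2^k$ events. By the Chernoff bound, an event of probability at least $\varepsilon$ has such a low frequency with probability at most $e^{-\varepsilon m/8}$. A union bound completes the proof. ∎

The factor $n$ cannot be improved. This follows by averaging over the hard instances of Viswanathan et al.

**Theorem 4.2.** *Let $\ell=\min\{n,k\}$. For all budgets and every randomized algorithm, there are additive valuations and a distribution for which*
$$\mathbb E[\mathit{ER}]\le\frac{b_1}{b_1+\dots+b_\ell}.$$
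*This tends to $1/\ell$ as the budgets approach a common value.*

*Proof.* Let $\mathcal D$ always return $G$. Fix $\ell$ goods and list them in uniformly random order $\pi(1),\dots,\pi(\ell)$. Player $i\le\ell$ values only $\pi(i)$, and player $i>\ell$ values only $\pi(1)$, in each case at $b_i$.

The data do not depend on $\pi$. Each of the $\ell$ goods is therefore valued by its recipient with probability $1/\ell$, and the expected welfare is at most $b_1$. Selling $\pi(i)$ to player $i$ at price $b_i$ for $i\le\ell$, with all other goods free, is an equilibrium of welfare $b_1+\dots+b_\ell$. Some fixed $\pi$ thus satisfies the claim. ∎

For fixed $\varepsilon$, the optimal expected efficiency is therefore $\Theta(1/\min\{n,k\})$ for every class between additive and subadditive.

## 5 Markets with Generic Budgets

We now show that, for almost all budgets, small settlements exist for every $s$. The proof uses the following theorem.

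**Theorem 5.1** (Haxell, 1995). *Let $(\mathcal H_i)_{i\in I}$ be finitely many families of nonempty subsets of a finite set, each subset of size at most $s$. Suppose that for every nonempty $J\subseteq I$, each set meeting all members of $\bigcup_{i\in J}\mathcal H_i$ has more than $(2s-1)(|J|-1)$ elements. Then there are pairwise disjoint sets $C_i\in\mathcal H_i$, $i\in I$.*

The idea is to price the goods as though only a $1/(2s-1)$ share of each were for sale. Demand is then spread thinly enough to be rounded without conflict, while few goods have a positive price.

**Lemma 5.2.** *For all $n$ and $s$ there is a finite set of hyperplanes in $\mathbb R^n$, depending only on $n$ and $s$, with the following property. If the budget vector $b$ lies on none of them, then for all data and all $H\subseteq G$ there is an $s$-settlement of $H$ of size at most $2ns^2$.*

*Proof.* Let $\mathcal T$ be the family of subsets of $H$ with at most $s$ goods, including $\emptyset$. Fix $\gamma\in(0,1)$. We first construct a settlement for some budgets within $\gamma$ of $b$, and then return to $b$ itself.

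*Step 1: prices.* For $\beta>0$, let $d_i(p,\beta)$ maximize $w_i$ over $\{T\in\mathcal T:p(T)\le\beta\}$, with ties broken by a fixed order. Let $\beta_i$ be uniform on $[b_i,b_i+\gamma]$, and set
$$x_g(p)=\sum_i\Pr[g\in d_i(p,\beta_i)].$$
The demands at prices $p$ and $p'$ can differ only if $\beta_i$ lies between $p(T)$ and $p'(T)$ for some $T\in\mathcal T$. Hence $x_g$ is continuous.

Put $q=1/(2s-1)$ and $P=b_1+2$. By Brouwer's theorem, the map of $[0,P]^H$ given by
$$p_g\mapsto\min\{P,\max\{0,\;p_g+x_g(p)-q\}\}$$
has a fixed point $p$. A good priced at $P$ has no demand, so the map would lower its price. Thus every $p_g<P$. It follows that $x_g(p)\le q$ for all $g$, with equality when $p_g>0$. Since $\sum_gx_g(p)\le ns$, at most $ns(2s-1)$ goods have a positive price.

*Step 2: bundles.* Let $\mathcal H_i=\{d_i(p,\beta):\beta\in[b_i,b_i+\gamma]\}$. If $\emptyset\in\mathcal H_i$, set $C_i=\emptyset$. Let $I$ be the set of remaining players. If $J\subseteq I$ and $Y$ meets every member of $\bigcup_{i\in J}\mathcal H_i$, then
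$$|J|\le\sum_{i\in J}\mathbb E\,|d_i(p,\beta_i)\cap Y|\le q|Y|.$$
So $|Y|\ge(2s-1)|J|$, and Theorem 5.1 gives disjoint sets $C_i\in\mathcal H_i$ for $i\in I$.

For every player, choose $b_i'\in[b_i,b_i+\gamma]$ with $C_i=d_i(p,b_i')$. Let $X$ consist of the positively priced goods and the goods in the bundles $C_i$. This is an $s$-settlement for the budgets $b'$, of size at most $ns(2s-1)+ns=2ns^2$.

*Step 3: exact budgets.* Fix $X$ and $C_1,\dots,C_n$. Prices $p\in\mathbb R^X$ complete them to a settlement for a budget vector $\beta$ exactly when $p\ge0$ and, for all $i$,
$$p(C_i)\le\beta_i,\qquad p(T\cap X)>\beta_i\ \text{ for all }T\in\mathcal T\text{ with }w_i(T)>w_i(C_i).$$
These are homogeneous linear inequalities with coefficients in $\{0,\pm1\}$, in $n$ budgets and at most $2ns^2$ prices. For given $n$ and $s$ there are finitely many such systems, up to renaming goods.

Apply Fourier–Motzkin elimination to the prices in each system. Its solvability is then determined by the signs of finitely many nonzero linear forms in $\beta$. Our hyperplanes are the zero sets of all these forms.

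If $b$ lies on none of them, all the forms have constant sign near $b$. Take $\gamma$ small enough that $b'$ lies in this neighbourhood. The system that is solvable at $b'$ is then solvable at $b$. ∎

Put $s=\lceil\log_2(2/\varepsilon)\rceil$, and call budgets *generic* if they avoid these hyperplanes. The forms have rational coefficients, so rationally independent budgets are generic for every $\varepsilon$. An arbitrarily small random perturbation with a density makes any budgets generic with probability one.

**Theorem 5.3.** *For generic budgets there is an $(\varepsilon,\delta)$-learner that uses $m_0$ samples and satisfies*
$$\mathbb E[\mathrm{SW}]\ge\max\Big\{\frac1k,\ \frac1{5n\lceil\log_2(2/\varepsilon)\rceil^2}\Big\}\,\mathrm{OPT}.$$

*Proof.* If the first term is larger, output $O_0$. Otherwise run Algorithm 1 with this $s$ and $f=2ns^2$. Lemma 3.2 gives $r\le2$. Since $s\ge2$, we have $r(n+f)\le2n+4ns^2\le5ns^2$. Now apply Lemma 5.2, Theorem 3.3 and Lemma 2.1. ∎

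A settlement of size at most $f$ can be found by trying every choice of $X$ and $C_1,\dots,C_n$ and solving the linear system of Step 3. There are $(2nk)^{O(f)}$ choices. For rational budgets and fixed $n$, the learner thus runs in quasi-polynomial time.

If exact consistency with the data is wanted, take $\theta=2^{-s}<1/m$ in step 1 of the algorithm. For budgets that avoid the hyperplanes for this $s$, no sample blocks the output, and the efficiency is $\Omega(1/(n\log^2m))$.

The same construction can stabilise any proposed allocation. In markets where $\mathrm{OPT}$ is much larger than $ns^2b_1$, it shows that the factor $n$ comes only from not knowing who values which goods.

**Corollary 5.4.** *For generic budgets, given $m_0$ samples and any allocation $\mathcal B$, one can output an outcome that is an $\varepsilon$-PAC equilibrium with probability at least $1-\delta$ and has expected welfare at least $\frac12\mathrm{SW}(\mathcal B)-2ns^2b_1$.*

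*Proof.* Choose one of the two classes uniformly, adding an empty class if necessary, and burn the other. Use the settlement of the chosen class $H_j$, and give each player $i$ the additional goods $B_i\cap Z_j$. The bound on blocking samples in Theorem 3.3 is unchanged, and (1) gives the welfare bound. ∎

Against the benchmark $\mathrm{OPT}$, some power of $\log(1/\varepsilon)$ must be lost, even when the valuations are known.

**Proposition 5.5.** *Let $n\ge3$, let $d\ge5$ be an integer, and let $\varepsilon\le(en)^{-(d+1)}$. For every budget vector in a nonempty open set, there are an additive market and a distribution in which every $\varepsilon$-PAC equilibrium has*
$$\mathrm{SW}\le\frac{11}{(n-2)\sqrt d}\,\mathrm{OPT}.$$

*Proof.* Take $b_1,\dots,b_{n-1}\in(1,2)$, $b_n\in(1/\sqrt d,2/\sqrt d)$ and $k=(n-2)d+1$. Each player $i<n$ values one special good $z$ at $b_i$ and every other good at $1/k$. Player $n$ values every good at $b_n$, so $\mathrm{OPT}\ge(n-2)\sqrt d$.

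Let $\mathcal D$ be uniform on the bundles of at most $d+1$ goods. There are at most $(en)^{d+1}$ of them, so none may block an $\varepsilon$-PAC equilibrium.

Some player $i<n$ holds at most $d$ goods and does not hold $z$. After dropping her most expensive good, if she has one, she has at least $1/d$ left to spend. Suppose that player $n$ holds $t\ge2$ goods. The two cheapest cost at most $2b_n/t$ together, and adding them gives player $i$ a strictly better bundle of at most $d+1$ goods. Hence $2b_n/t>1/d$, and player $n$ has value $tb_n<2db_n^2<8$. Her value is also below $8$ if $t\le1$. The other players together have value at most $3$. ∎

## 6 Markets with Few Players

We return to arbitrary distinct budgets and determine the dependence on $\varepsilon$ when $n$ is fixed. The key fact is that demand for pairs can always be settled.

**Lemma 6.1.** *For all distinct budgets, all data and all $H\subseteq G$, there is a $2$-settlement of $H$ of size at most $\frac16(6n)^{4^n}$.*

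(Proof in Appendix A.)

**Theorem 6.2.** *There is an $(\varepsilon,\delta)$-learner that uses $m_0$ samples, runs in polynomial time for fixed $n$, and satisfies*
$$\mathbb E[\mathrm{SW}]\ge\max\Big\{\frac1k,\ \frac{\varepsilon^{1/3}}{(6n)^{4^n}}\Big\}\,\mathrm{OPT}.$$

*Proof.* If the first term is larger, output $O_0$. Otherwise run Algorithm 1 with $s=2$ and $f=\frac16(6n)^{4^n}$, finding settlements by the exhaustive search described after Theorem 5.3. Here $r\le3(2/\varepsilon)^{1/3}<4\varepsilon^{-1/3}$ and $4(n+f)\le(6n)^{4^n}$. Apply Theorem 3.3 and Lemma 2.1. ∎

For triples, the budgets $3,2,1$ create an obstruction. It shows that the exponent $1/3$ is optimal, and that Theorem 5.3 fails without genericity.

**Theorem 6.3.** *Let $n\ge4$ and $K=\min\{k,\lfloor\varepsilon^{-1/3}\rfloor\}\ge16$. There are distinct budgets and a distribution such that every $(\varepsilon,\delta)$-learner for submodular valuations, with any number of samples, has on some submodular profile*
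$$\mathbb E[\mathit{ER}]\le\frac{120}K+4\delta .$$

*Proof.* Number $K$ of the goods $1,\dots,K$. Any other goods are worthless and never sampled, and we ignore them. Let $\mathcal D$ be uniform on the nonempty bundles of at most three goods. There are at most $K^3\le1/\varepsilon$ of these, so none may block an $\varepsilon$-PAC equilibrium.

*The market.* The first four budgets are $3,2,1,\frac12$. Any further budgets are distinct and sum to less than $1/(2K)$. Player 4 is additive and values every good at $\frac12$. Each player $i>4$ values every nonempty bundle at $b_i$.

For $j\in\{1,2,3\}$, call the player with budget $j$ the *$j$-player*. Let $h=\lfloor K/4\rfloor\ge4$, and choose disjoint sets $P_1,P_2,P_3$ of $h$ goods each, uniformly at random. Define
$$R_j(S)=\begin{cases}0&\text{if }|S|<j,\\ K+1&\text{if }P_j\subseteq S,\\ K+1-(\text{the $j$-th smallest element of }S)&\text{otherwise,}\end{cases}$$
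and put $\rho_j(S)=(K+1)R_j(S)+|S|$. The $j$-player has valuation $\lambda_j(1-2^{-\rho_j(S)})$, where $\lambda_j\le2j$ is chosen to normalise it. A bundle with larger $R_j$ has strictly larger value.

These valuations are submodular, in line with the representation theorem of Babaioff et al. (2019). Indeed, $\rho_j$ is integer valued and strictly increasing under inclusion. So for incomparable $S$ and $T$,
$$2^{-\rho_j(S)}+2^{-\rho_j(T)}\le2^{-\rho_j(S\cap T)},$$
which implies the submodular inequality.

*A good equilibrium.* Sell $P_j$ to the $j$-player at $j/h$ per good. Sell the remaining $K-3h\ge h$ goods to player 4 at equal prices summing to $\frac12$. The $j$-player prefers only proper supersets of $P_j$, which she cannot afford. Player 4 spends her whole budget on the cheapest goods, so she cannot afford a larger bundle. The other players can afford no good. This is an equilibrium in which no good is burnt, and it gives $\mathrm{EQ}\ge(K-3h)/2\ge K/8$.

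*The obstruction.* We claim that in any $\varepsilon$-PAC equilibrium with $|A_4|\ge3$, some $j$-player holds all of $P_j$. Suppose not. The $j$-player can afford any $j$ goods of $A_4$, so she must herself hold at least $j$ goods. Let $B_j$ consist of her $j$ smallest goods. Then $p(B_j)\le j$.

Choose the $j$ for which $\max B_j$ is largest. If $j=3$, let $T=B_1\cup B_2$. Otherwise let $T$ consist of the $j$ cheapest goods of $B_3$. In both cases
$$|T|=j,\qquad p(T)\le j,\qquad\max T<\max B_j .$$
The $j$-player can afford $T$ and strictly prefers it to her bundle. This contradiction proves the claim.

*The learner's welfare.* Since $h\ge4$, neither $\lambda_j$ nor any sampled value depends on the sets $P_j$. The output is therefore independent of them. Given an output with $|A_4|=t$, the probability that some $P_j$ avoids $A_4$ is at most $3(1-h/K)^t\le3(4/5)^t$.

For every integer $t\geq 0$ we have $3t(4/5)^t<5$. By the claim, outputs that are $\varepsilon$-PAC equilibria thus contribute at most $5$ to $\mathbb E|A_4|$. Other outputs contribute at most $\delta K$. The players other than player 4 have total value at most $12+\frac12$. Hence $\mathbb E[\mathrm{SW}]\le15+\delta K/2$, and the same bound holds for some fixed $P_1,P_2,P_3$. Dividing by $K/8$ completes the proof. ∎

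For fixed $n\ge4$ and $\delta\le\varepsilon$, the optimal expected efficiency is therefore $\Theta(\max\{1/k,\varepsilon^{1/3}\})$ for submodular, XOS and subadditive valuations. When $K<16$, the upper bound follows from Theorem 4.2.

## 7 Conclusions and Future Work

The welfare lost in learning an equilibrium need not grow with the number of goods. For a randomized seller and fixed $\varepsilon$, the loss is a factor $\Theta(\min\{n,k\})$ for all classes from additive to subadditive. A smaller $\varepsilon$ costs at most a squared logarithm for generic budgets, and a cube root for worst-case budgets and a fixed number of players.

Several questions remain. We do not know whether the guarantee of Theorem 5.3 can be attained in polynomial time. Against $\mathrm{OPT}$, the correct power of $\log(1/\varepsilon)$ for generic budgets lies between $1/2$ and $2$. For worst-case budgets our bounds are tight in $n$ and in $\varepsilon$ separately, but not jointly. A bound linear in $n$ in Lemma 6.1 would give efficiency $\Omega(\varepsilon^{1/3}/n)$.

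## Appendix A: Missing Proofs from Section 6

*Proof of Lemma 6.1.* Add to $H$ infinitely many dummy goods that occur in no sample. Deleting the dummies from a settlement of the enlarged set gives a settlement of $H$. Moreover, only pairs need to be checked, since a smaller set can be padded with free dummies.

We sell goods at descending prices from a *pool* $U$, which initially contains all goods. The set $X$ will consist of the goods that leave the pool. Each player will either put almost all her budget on one good, or split it almost equally between two.

Call a good $a\notin W$ an *$F$-anchor for player $i$ over $W$* if at least $F$ goods $x\in W$ satisfy
$$w_i(\{a,x\})\ge w_i(W).$$
These goods are its *partners*. Note that $w_i(W)$ is the largest value of $w_i$ on a pair in $W$.

**Tests.** Tests $2j-1$ and $2j$ belong to player $j$. Define $c_{2n+1}=1$ and $c_t=6nc_{t+1}^2$, so that $nc_1=\frac16(6n)^{4^n}$.

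At any time some players are *pending*, and initially none is. Each pending player $l$ carries a number $F_l$. Put
$$\Lambda=n+\sum_{l\text{ pending}}2nF_l .$$
Using the current value of $\Lambda$, test $t$ for player $j$ sets
$$F=2c_{t+1}\Lambda,\qquad M=c_{t+1}(\Lambda+2nF).$$
It looks for a set $W\subseteq U$ with $|U\setminus W|\le M$ and a good $a\in U\setminus W$ that is an $F$-anchor for $j$ over $W$.

If these exist, the test *succeeds* and the pool becomes $W$. Otherwise it *fails*: player $j$ becomes pending, and we record $F_j=F$, $M_j=M$ and $U^j=U$.

**Sales.** There are three kinds of sale. Each assigns a *level* to the goods it sells.

- An *anchor sale* gives player $j$ an anchor found in her tests, at level $b_j$.
- A *pair sale* gives a pending player $l$ a pair $C_l\subseteq U$ maximizing $w_l$, with both goods at level $b_l/2$.
- A *joint sale* involves a player $j$ whose tests found the anchors $a$ and then $a'$, and a pending player $l$ with $b_l=2b_j$. Player $l$ takes a pair $C_l$ maximizing $w_l$ among the pairs in $U\cup\{a,a'\}$ other than $\{a,a'\}$. Player $j$ takes $a$ if $a\notin C_l$, and $a'$ otherwise. All three goods have level $b_j$.

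A pair or joint sale ends with a clean-up. Let $U$ be the pool at the start of the sale. For every good $e$ sold after $l$'s failed test and before this sale, remove from the pool every $x\in U$ with $w_l(\{e,x\})\ge w_l(U)$. The goods of $C_l$ also leave the pool, and $l$ stops being pending.

**The procedure.** For $j=1,\dots,n$:

1. In decreasing order of budget, make a pair sale to each pending $l$ with $b_l/2>b_j$.
2. Run $j$'s first test. If it succeeds, run her second.
3. If both succeed, make a joint sale if some pending $l$ has $b_l=2b_j$, and otherwise sell $j$ her first anchor.

Then make pair sales to all remaining pending players, in decreasing order of budget.

Finally, the players holding anchors choose *fillers*, one at a time. Player $j$, holding $a_j$, removes from the pool a good $x_j$ maximizing $w_j(\{a_j,x_j\})$, and receives $C_j=\{a_j,x_j\}$. We do not count this as a sale.

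By construction, levels strictly decrease from one sale to the next. Every good sold before player $j$'s tests has level greater than $b_j$.

**Size.** We claim that, between operations, at most $c_t\Lambda$ more goods will leave the pool, where $t$ is the number of the next test to be run, or $2n+1$ if there is none. We argue backwards over the operations. Skipping a test is harmless, since $c_t$ decreases with $t$.

- At most $n\le\Lambda$ fillers are chosen, and an anchor sale removes nothing from the pool.
- Consider a pair or joint sale to $l$, with starting pool $U$. Provided that $|U^l\setminus U|\le M_l$, her failed test shows that no $e\in U^l\setminus U$ is an $F_l$-anchor for her over $U$. At most $2(n-1)$ goods were sold earlier, so the sale removes at most $2+2(n-1)F_l\le2nF_l$ goods. It also lowers $\Lambda$ by $2nF_l$.
- A failed test $t$ removes nothing and is followed by at most $c_{t+1}(\Lambda+2nF)=M$ removals.
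- A successful test $t$ removes at most $M$ goods and is followed by at most $c_{t+1}\Lambda$ removals.

Both kinds of test satisfy the claim, because
$$M+c_{t+1}\Lambda=(2c_{t+1}+4nc_{t+1}^2)\Lambda\le c_t\Lambda .$$

It remains to justify the proviso. If it ever fails, stop the procedure just before the first sale at which it does, say to player $l$. The backward induction applies to this truncated run. It shows that at most $M_l$ goods have left the pool since $l$'s failed test, a contradiction.

The claim gives $|X|\le nc_1$. It also shows that fewer than $F$ goods leave the pool after a successful test with parameter $F$. So every anchor has a partner that stays in the pool to the end.

**Prices.** Choose $\gamma>0$ so that distinct members of $\{0\}\cup\{b_i,b_i/2:i\in N\}$ differ by more than $4\gamma$.

- The filler $x_j$ costs $\eta_j\in(0,\gamma)$, where these prices strictly decrease in the order in which fillers are chosen. The anchor $a_j$ costs $b_j-\eta_j$.
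- Each good of a pair sold to $l$ costs $b_l/2$, with one exception. If the pair was sold in a joint sale and contains $a$ or $a'$, that good costs $b_l/2+\gamma$ and the other costs $b_l/2-\gamma$.
- All other goods of $X$ are burnt. The final pool is free.

Every player pays exactly her budget, and every sold good is priced within $\gamma$ of its level.

**Players holding anchors.** Let $W$ be the pool just after the test that found $a_j$. A partner of $a_j$ was available as a filler, so $w_j(C_j)\ge w_j(W)$. Let $T$ be a pair that $j$ can afford.

If $a_j\in T$, the other good of $T$ costs at most $\eta_j$. It is therefore her own filler, a later filler, or a free good. It was in the pool when she chose her filler, so $w_j(T)\le w_j(C_j)$.

Now suppose $a_j\notin T$. A good outside $W\cup\{a_j\}$ is burnt, or was sold before $j$'s tests, or is her first anchor and went to the other player in a joint sale. In each case it costs more than $b_j$. Hence $T\subseteq W$, and $w_j(T)\le w_j(W)\le w_j(C_j)$.

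**Players who were pending.** Let $U$ be the pool at the start of the sale to $l$. Put $V=U$ for a pair sale and $V=U\cup\{a,a'\}$ for a joint sale. In both cases $w_l(C_l)\ge w_l(U)$.

In a joint sale, the pair $\{a,a'\}$ either contains a burnt good or costs $(b_j+\gamma)+(b_j-\eta_j)>b_l$. So by her choice of $C_l$, every pair $T\subseteq V$ that $l$ can afford has $w_l(T)\le w_l(C_l)$.

Finally, let $T=\{e,x\}$ be affordable to $l$, with $e\notin V$. The good $e$ is not burnt, so it was sold in an earlier sale, at a level above $b_l/2$. That sale came after $l$'s failed test, since otherwise $e$ alone would cost more than $b_l$.

The good $x$ was not sold in the sale to $l$ or in an earlier one. Otherwise the two levels would sum to more than $b_l+4\gamma$, and $T$ would be unaffordable. Nor is $x$ burnt. It therefore stayed in the pool after the clean-up, which means that
$$w_l(\{e,x\})<w_l(U)\le w_l(C_l).$$

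Both conditions for a $2$-settlement hold for every player. ∎
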